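\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\tp}{\mathrm{top}}
\newcommand{\rst}{\mathrm{res}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\NC}{\mathcal{N}}

\title{On the data rates between topological entropy\\ and restoration entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological entropy is the critical data rate for keeping an estimation error small, and restoration entropy is the critical rate for keeping it proportional to the initial error $\delta$. We study the critical rate $h_\theta$ for an error of order $\delta^\theta$. For every $C^\infty$-map of a closed manifold, we prove that $\theta\mapsto h_\theta$ is a continuous, convex, nondecreasing function on $[0,1]$ which joins the two entropies, and that it is constant near $0$ if the topological entropy is positive. Conversely, every nonnegative, continuous, convex, nondecreasing function is a uniform limit of functions that arise in this way, if we admit noninvertible maps on possibly disconnected manifolds of all dimensions. For every finite $r$, continuity and convexity can fail at $\theta=0$ for $C^r$-maps.
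\end{abstract}

\section{Introduction}

This paper is about the channel capacities that lie between two known thresholds for remote state estimation. Above the topological entropy $h_{\tp}$, the estimation error can be kept below any given bound, provided that the initial error $\delta$ is small enough \cite{Sav,MP1}. How small it has to be is left open. Above the restoration entropy $h_{\rst}$ of Matveev and Pogromsky \cite{MP2}, the error can be kept below a constant multiple of $\delta$. Kawan \cite{Kaw} showed that, for mixing Anosov diffeomorphisms, the two thresholds agree only in exceptional cases. This raises the question of what a capacity in the gap is good for.

We measure the quality of an observer by the exponent $\theta$ in an error bound of the form $G\delta^\theta$. Each $\theta\in(0,1]$ has a critical capacity $h_\theta$, and $h_1=h_{\rst}$. We put $h_0:=h_{\tp}$ and call $\theta\mapsto h_\theta$ the \emph{restoration spectrum}. We ask which shapes this curve can have.

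Our first main result (Theorem \ref{thm_shape}) says that the spectrum of a $C^\infty$-map of a closed manifold is continuous and convex. No assumption is made on the dimension, on hyperbolicity or on the number of unstable directions. Hence, every capacity above $h_{\tp}$ yields a power law for the error, and the best exponent is a concave function of the capacity. If $h_{\tp}>0$, the spectrum is constant on an explicit interval $[0,\theta_*]$. The second main result (Theorem \ref{thm_closure}) is a converse. The uniform closure of the set of spectra of $C^\infty$-maps, on closed and possibly disconnected manifolds of all dimensions, consists of \emph{all} nonnegative, continuous, convex, nondecreasing functions. Moreover, such a function $f$ is exactly the spectrum of a $C^\infty$-diffeomorphism if it is positive, constant near $0$ and satisfies $f(\theta)\geq\theta f(1)$ (Theorem \ref{thm_exact}). Finally, for each finite $r$ we give a $C^r$-map for which capacities slightly above $h_{\tp}$ yield no power law at all.

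The closest earlier results concern the two endpoints; see the works cited above, and \cite{KMP} for a description of $h_{\rst}$ by Riemannian metrics. Exponentially small resolutions also appear in Thieullen's $\alpha$-entropy \cite{Thi}, in estimation entropy \cite{LMi,Ka2} and in neutralized local entropy \cite{BRH}. There the resolution is tied to the time, whereas here it is tied to the initial error. The idea of coupling two scales by an exponent comes from the Assouad spectrum of Fraser and Yu \cite{FYu}, whose possible shapes were determined by Rutar \cite{Rut}. A version for mean dimension is studied in \cite{HSp}. Our proof of convexity combines Yomdin's theory \cite{Yom,Gro} with Vitushkin's estimate of covering numbers.

Section \ref{sec_tools} provides these tools. In Section \ref{sec_spec}, we define the spectrum and prove the associated data-rate theorem. The main results and the counterexample are in Section \ref{sec_results}, and Section \ref{sec_end} lists some open questions.

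\section{Tools from semialgebraic geometry and dynamics}\label{sec_tools}

{\bf Notation:} We write $\log$ for the logarithm to the base $2$, $t^+:=\max\{t,0\}$ and $\T:=\R/\Z$. Throughout, $M$ is a compact $d$-dimensional $C^\infty$-manifold without boundary, not necessarily connected. We embed $M$ in some $\R^D$ and use the Euclidean distance and the induced Riemannian metric. Our quantities are invariant under bi-Lipschitz changes of the distance, so this choice is immaterial. By $B_\delta(x)$ we denote a closed ball in $M$. For a subset $Y$ of a Euclidean space, $\NC(Y,\ep)$ is the least number of closed $\ep$-balls that cover $Y$. We put $Q:=[0,1]^d$ and $\|g\|_r:=\max_{1\leq j\leq r}\sup_Q\|\rmD^jg\|$ for a $C^r$-map $g$ from $Q$ to a Euclidean space.

\medskip
The map $T:M\to M$ always has a Lipschitz constant $L\geq2$. A set is \emph{$(n,\ep)$-separated} if its points have mutual distance at least $\ep$ in the metric $d_n(x,y):=\max_{0\leq i\leq n}|T^ix-T^iy|$. The topological entropy $h_{\tp}$ is the limit, as $\ep\downarrow0$, of the upper exponential growth rate of the maximal size of such sets. If $T$ is differentiable, we put
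\[
 \Lambda:=\lim_{n\to\infty}\frac1n\log^+\max_{x\in M}\|\rmD T^n(x)\|.
\]
For $T$ of class $C^1$, the iterates $T^m$ have Lipschitz constants $L_m\geq2$ with $\frac1m\log L_m\to\Lambda$.

\subsection{Polynomial maps}

We use two known facts. It is important that the constant does not depend on $N$.

\begin{Theorem}\label{thm_alg}
For all $d,r\in\N$ there is $c\geq1$ such that the following holds for every $N$ and every polynomial map $P:Q\to\R^N$ of degree less than $r$.
\begin{enumerate}
\item[(i)] The preimage under $P$ of any unit ball is covered by the images of at most $c$ maps $\phi:Q\to Q$ of class $C^r$ with $\|\phi\|_r\leq1$ and $\|P\circ\phi\|_r\leq1$.
\item[(ii)] There are numbers $V_0,\ldots,V_d\geq0$, depending on $P$, with
\[
 c^{-1}\sum_{j=0}^dV_j\ep^{-j}\leq\NC(P(Q),\ep)\leq c\sum_{j=0}^dV_j\ep^{-j}\quad\text{for all }\ep>0.
\]
\end{enumerate}
\end{Theorem}

Indeed, $P$ takes its values in the span of its coefficients, so we may assume $N\leq\binom{d+r}{d}$. Then (i) is the Yomdin--Gromov algebraic lemma \cite{Gro,Bur}, applied to the graph of $P$ over the preimage. In (ii), $V_j$ is the $j$th Vitushkin variation of $P(Q)$. Up to normalization, this is the integral, over all affine subspaces of codimension $j$, of the number of components of their intersection with $P(Q)$. It vanishes for $j>d$. The upper bound is the Vitushkin--Ivanov inequality \cite[Ch.~3]{YCo}. For the lower bound, note that the number of components is bounded in terms of $d$ and $r$, and that the subspaces meeting a given $\ep$-ball have measure at most $c\ep^j$.

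\subsection{Charts}\label{subsec_charts}

Let $T$ be of class $C^\infty$ and fix $r\geq2$. From now on, $c$ stands for constants that depend only on $M$ and $r$, and $K$ for constants that may also depend on $T$. We choose $\rho\in(0,1]$, depending on $T$ and $r$, with two properties:
\begin{enumerate}
\item[(a)] Each ball $B_\delta(x)$ with $\delta\leq\rho$ is covered by the images of at most $c$ smooth maps $\psi:Q\to B_{c\delta}(x)$ with $\|\psi\|_r\leq\delta$.
\item[(b)] If $\psi:Q\to M$ satisfies $\|\psi\|_r\leq\rho$, then $\|T\circ\psi\|_r\leq2L\|\psi\|_r$.
\end{enumerate}
For (a), use exponential maps. For (b), extend $T$ to a neighborhood of $M$ by composing it with the nearest point projection. The chain rule then gives $\|T\circ\psi\|_r\leq L\|\psi\|_r+K\|\psi\|_r^2$.

We partition $\R^D$ into congruent cubes of diameter $\rho$, called \emph{cells}. The manifold is covered by $K2^{(h_{\tp}+1)l}$ balls of radius $\rho$ in the metric $d_l$, and a Euclidean $\rho$-ball meets at most $c$ cells. Hence:
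\begin{enumerate}
\item[(c)] The orbit segments of length $l$ run through at most $K2^{(h_{\tp}+c)l}$ different sequences of cells.
\end{enumerate}
Define $\Gamma_n:M\to\R^{D(n+1)}$ by $\Gamma_n(x):=(x,Tx,\ldots,T^nx)$. An \emph{$n$-chart} is a $C^r$-map $\psi:Q\to M$ with $\|\Gamma_n\circ\psi\|_r\leq\rho$. The next lemma is a form of Yomdin's reparametrization lemma \cite{Yom,Gro,Buz}.

\begin{Lemma}\label{lem_charts}
Let $\psi$ be an $m$-chart and let $Z_{m+1},\ldots,Z_n$ be cells. Then the set of all $x\in\psi(Q)$ with $T^ix\in Z_i$ for $m<i\leq n$ is covered by the images of at most $(cL^{d/r})^{n-m}$ $n$-charts. These images are contained in $\psi(Q)$.
\end{Lemma}

\begin{proof}
By induction, it suffices to treat $n=m+1$. By (b), the map $g:=\rho^{-1}\Gamma_n\circ\psi$ satisfies $\|g\|_r\leq3L$. It maps $S:=(T^n\circ\psi)^{-1}(Z_n)$ to a set of diameter at most $\sqrt d+1$. Divide $Q$ into $\lceil(3L)^{1/r}\rceil^d$ equal cubes and rescale each of them to $Q$. After this, $\|\rmD^rg\|\leq1$. Hence $g=P+e$, where $P$ is a Taylor polynomial of degree less than $r$ and $\sup|e|+\|e\|_r\leq c$. The relevant part of $S$ is mapped by $P$ into a set of diameter at most $c$ in a subspace of dimension at most $c$, hence into at most $c$ unit balls. By Theorem \ref{thm_alg}(i), it is covered by the images of at most $c$ maps $\phi:Q\to Q$ with $\|g\circ\phi\|_r\leq c$. A further division into at most $c$ cubes reduces this bound to $1$.
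\end{proof}

\section{State estimation and the restoration spectrum}\label{sec_spec}

We use the setting of \cite{MP1,MP2,Kaw}. The system is $x_{n+1}=T(x_n)$ on $M$. An encoder knows the states up to the present time, and sends bits over a noiseless channel to a decoder, which produces estimates $\hat x_n$. Both know an initial estimate $\hat x_0$ and a number $\delta$ with $|x_0-\hat x_0|\leq\delta$. In any $n$ consecutive steps, the channel can carry at least $b_-(n)$ and at most $b_+(n)$ bits, where $b_\pm(n)/n$ converge to the \emph{capacity} $C$. For $\theta\in(0,1]$, we consider the following objective.
\begin{enumerate}
\item[(O$_\theta$)] There are $G,\delta_*>0$ such that $\sup_{n\geq0}|x_n-\hat x_n|\leq G\delta^\theta$ whenever $|x_0-\hat x_0|\leq\delta\leq\delta_*$.
\end{enumerate}
The case $\theta=1$ is called regular observability in \cite{MP1,MP2}. Its critical capacity is
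\[
 h_{\rst}:=\lim_{n\to\infty}\frac1n\limsup_{\ep\downarrow0}\sup_{x\in M}\log p(n,x,\ep),
\]
where $p(n,x,\ep)$ is the least number of $\ep$-balls in $M$ that cover $T^n(B_\ep(x))$. If $T$ is of class $C^1$ and $\alpha_j(n,x)$ are the singular values of $\rmD T^n(x)$, then
\begin{equation}\label{eq_res}
 h_{\rst}\leq\lim_{n\to\infty}\frac1n\max_{x\in M}\sum_{j=1}^d\log^+\alpha_j(n,x).
\end{equation}
This is the elementary half of the formula in \cite[Thm.~11]{MP2}, see also \cite{Kaw}. It follows by covering an ellipsoid with balls and does not require $T$ to be invertible.

Let $s(n,\delta,\ep)$ be the maximal size of an $(n,\ep)$-separated set contained in some ball $B_\delta(x)$. We define the \emph{restoration spectrum} of $T$ by $h_0:=h_{\tp}$ and
\[
 h_\theta=h_\theta(T):=\limsup_{n\to\infty}\frac1n\sup_{0<\delta\leq1}\log s(n,\delta,\delta^\theta),\qquad0<\theta\leq1.
\]
The supremum is taken before the limit, so $\delta$ may be exponentially small in $n$.

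\begin{Lemma}\label{lem_basic}
Let $T$ be Lipschitz and $0<\theta\leq\theta'\leq1$.
\begin{enumerate}
\item[(i)] Let $\delta_*\in(0,1]$, and let $p_n,q_n>0$ with $\log p_n,\log q_n=o(n)$. Then $h_\theta$ does not change if we replace $s(n,\delta,\delta^\theta)$ by $s(n,p_n\delta,q_n\delta^\theta)$ and restrict the supremum to $\delta\leq\delta_*$.
\item[(ii)] $h_\theta(T^m)=mh_\theta(T)$ for all $m\in\N$.
\item[(iii)] $h_{\tp}\leq h_\theta\leq h_{\theta'}\leq h_1=h_{\rst}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For $\delta'\leq\delta$, covering a ball with smaller ones gives $s(n,\delta,\ep)\leq c(\delta/\delta')^ds(n,\delta',\ep)$. So each of the two counting functions in (i), evaluated at $\delta$, is at most $2^{o(n)}$ times the other one, evaluated at $\delta_*\delta\min\{p_n^{\pm1},q_n^{\pm1/\theta}\}$. This proves (i). If we look only at the times divisible by $m$, then $d_n$ changes by a factor of at most $L^m$. Thus, (ii) follows from (i).

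For the first inequality in (iii), fix $\delta$ and cover $M$ with finitely many $\delta$-balls. Monotonicity is clear. Finally,
\[
 p(n,x,\ep)\leq s(n,\ep,\ep)\quad\text{and}\quad s(n,\ep,3L^m\ep)\leq\sup_xp(m,x,\ep)^{\lceil n/m\rceil},
\]
where the second inequality is obtained by covering anew after every $m$ steps. Together with (i), this gives $h_1=h_{\rst}$.
\end{proof}

We now prove the data-rate theorem. The code in the proof is an arithmetic code with safety margins. Related codes for trees appear in \cite{Gac,BLP}.

\begin{Theorem}\label{thm_rate}
Let $T$ be Lipschitz and $0<\theta\leq1$. The objective \textup{(O$_\theta$)} can be achieved over every channel of capacity $C>h_\theta$, and over no channel of capacity $C<h_\theta$.
\end{Theorem}

\begin{proof}
Assume that (O$_\theta$) is achieved. Two initial states in $B_\delta(\hat x_0)$ that lead to the same messages up to time $n$ have $d_n$-distance at most $2G\delta^\theta$. Hence $s(n,\delta,3G\delta^\theta)\leq2^{b_+(n+1)}$ for $\delta\leq\delta_*$, and Lemma \ref{lem_basic}(i) gives $h_\theta\leq C$.

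Now let $h_\theta<C_1<C_2<C$. Put $\ep_n:=\delta^\theta/n^2$ and $\beta_n:=\lceil C_2n\rceil$. We can choose $n_1$, independent of $\delta\leq1$, such that $\sum_{n\geq n_1}2^{C_1n+1-\beta_n}\leq1$ and such that, for all $n\geq n_1$, we have $s(n,\delta,\ep_n)\leq2^{C_1n}$ and the first $\beta_n$ bits of a stream reach the decoder by time $n$. For the last property, transmit the stream in long blocks of a fixed length.

For $n\geq n_1$, fix a maximal $(n,\ep_n)$-separated set $F_n\subset B_\delta(\hat x_0)$. Give each $y\in F_{n+1}$ a parent $y'\in F_n$ with $d_n(y,y')<\ep_n$. For $y\in F_n$, let $w(y)$ be the sum of $2^{1-\beta_m}$ over all $m\geq n$ and all descendants of $y$ in $F_m$, including $y$ itself. The weights on $F_{n_1}$ add up to at most $1$. We can therefore assign to each $y\in F_n$ an open interval $I_n(y)\subset(0,1)$ of length $w(y)$, as follows. The intervals of one level are disjoint, and the intervals of the children of $y$ lie in $I_n(y)$ at distance at least $2^{-\beta_n}$ from its endpoints.

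Let $x_0\in B_\delta(\hat x_0)$. For each $m$, take a point of $F_m$ within $d_m$-distance $\ep_m$ of $x_0$, together with its ancestors. A diagonal argument yields an infinite line of descent $(y_n)_{n\geq n_1}$ with $d_n(x_0,y_n)\leq\sum_m\ep_m\leq2\delta^\theta$. The encoder sends the binary digits of a point of $\bigcap_nI_n(y_n)$. The number formed by the first $\beta_n$ digits lies in $I_n(y_n)$, so the decoder knows $y_n$ at time $n$. It puts $\hat x_n:=T^ny_n$ for $n\geq n_1$ and $\hat x_n:=T^n\hat x_0$ before that. This achieves (O$_\theta$) with $G=L^{n_1}$.
\end{proof}

\section{Results}\label{sec_results}

\subsection{The shape of the spectrum}

In this subsection, $T$ is of class $C^\infty$ and we use the notation of Subsection \ref{subsec_charts}. For $Y\subset M$, put $\NC_n(Y,\ep):=\NC(\Gamma_n(Y),\ep)$. Since $d_n(x,y)\leq|\Gamma_nx-\Gamma_ny|\leq\sqrt{n+1}\,d_n(x,y)$, Lemma \ref{lem_basic}(i) gives
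\begin{equation}\label{eq_cov}
 h_\theta=\limsup_{n\to\infty}\frac1n\sup_{0<a\leq1}\sup_{x\in M}\log\NC_n\bigl(B_{\rho a}(x),\rho a^\theta\bigr),
\end{equation}
and the same holds with $B_{c\rho a}(x)$ in place of $B_{\rho a}(x)$.

We write $E$ for error terms of the form $c+\gamma r^{-1}\log L$, where $\gamma$ depends only on $d$ and $\theta$. They are removed in the usual way: apply the inequality in question to $T^m$ with Lipschitz constant $L_m$, divide by $m$, and let first $m\to\infty$ and then $r\to\infty$. We start with three lemmas.

\begin{Lemma}\label{lem_convex}
The function $\theta\mapsto h_\theta$ is convex on $(0,1]$.
\end{Lemma}

\begin{proof}
Let $0<\theta_0<\theta<\theta_1\leq1$ with $\theta=(1-t)\theta_0+t\theta_1$. For $0<a\leq1$, put $\delta:=\rho a$, $\ep:=\rho a^\theta$ and $\ep_i:=\rho a^{\theta_i}$. Then $\ep=\ep_0^{1-t}\ep_1^t$ and $\delta\leq\ep_1\leq\ep_0\leq\rho$. We claim that
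\begin{equation}\label{eq_three}
 \NC_n(B_\delta(x),\ep)\leq2^{En}\,\NC_n(B_{c\delta}(x),\ep_0)^{1-t}\,\NC_n(B_{c\delta}(x),\ep_1)^t
\end{equation}
for all $x\in M$ and $n\geq1$. By \eqref{eq_cov}, this gives $h_\theta\leq(1-t)h_{\theta_0}+th_{\theta_1}+E$, and hence the lemma.

If $a^{1-\theta}\leq L^{-2n}$, then $\sqrt{n+1}L^n\delta\leq\ep$, and the left-hand side of \eqref{eq_three} equals $1$. So we may assume $a^{1-\theta}>L^{-2n}$, which implies $a^{-d/r}\leq2^{En}$.

Cover $B_\delta(x)$ by $0$-charts as in (a). Apply Lemma \ref{lem_charts} to each of them and to each sequence of cells $Z_1,\ldots,Z_n$. Keep only the $n$-charts whose image contains a point that follows the respective sequence. Divide the domain of each remaining chart $\psi$ into at most $ca^{-d/r}$ cubes $Q'$, so small that on each of them $\Gamma_n\circ\psi$ differs by at most $\delta/2$ from a Taylor polynomial $P$ of degree less than $r$. We call the sets $Y=\psi(Q')$ \emph{pieces}. They cover $B_\delta(x)$ and lie in $B_{c\delta}(x)$.

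For a piece $Y$ and $\ep'\geq\delta$, we have
\[
 \NC(P(Q'),2\ep')\leq\NC_n(Y,\ep')\leq\NC(P(Q'),\ep'/2).
\]
By Theorem \ref{thm_alg}(ii), $\NC_n(Y,\ep')$ therefore agrees up to a factor $c$ with a sum $\sum_jV_j(\ep')^{-j}$, where the $V_j\geq0$ do not depend on $\ep'$. H\"older's inequality yields
\begin{equation}\label{eq_piece}
 \NC_n(Y,\ep)\leq c\,\NC_n(Y,\ep_0)^{1-t}\,\NC_n(Y,\ep_1)^t.
\end{equation}

Next we bound the overlap of the pieces. Suppose that a ball of radius at most $\rho$ with center $(z_0,\ldots,z_n)$ meets $\Gamma_n(Y)$. The image of $\Gamma_n\circ\psi$ has diameter at most $\sqrt d\rho$. So each cell $Z_i$ in the sequence belonging to $Y$ is within distance $(1+\sqrt d)\rho$ of $z_i$. This leaves at most $c^n$ sequences, and each sequence has at most $c(cL^{d/r})^na^{-d/r}$ pieces. Thus, the ball meets at most $2^{En}$ of the sets $\Gamma_n(Y)$, and
\[
 \sum_Y\NC_n(Y,\ep_i)\leq2^{En}\NC_n(B_{c\delta}(x),\ep_i),\qquad i=0,1.
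\]
Summing \eqref{eq_piece} over all pieces and using H\"older's inequality again, we obtain \eqref{eq_three}.
\end{proof}

\begin{Lemma}\label{lem_plateau}
For $0<\theta\leq1$, we have $h_\theta\leq\max\{h_{\tp},\theta d\Lambda\}$.
\end{Lemma}

\begin{proof}
Let $\delta=\rho a$ and $\ep=\rho a^\theta$ with $0<a\leq1$, and let $\psi$ be one of the maps in (a). Let $m$ be the largest integer in $[0,n]$ with $(2L)^ma\leq1$. By (b), we have $\|\Gamma_m\circ\psi\|_r\leq2(2L)^m\delta\leq2\rho$. If $m=n$, it follows that
\[
 \NC_n(\psi(Q),\ep)\leq c\max\{1,(2L)^na^{1-\theta}\}^d\leq c(2L)^{\theta dn}.
\]
If $m<n$, we split $\psi$ into $2^d$ $m$-charts. By Lemma \ref{lem_charts} and (c), $\psi(Q)$ is covered by the images of $K2^{(h_{\tp}+E)(n-m)}$ $n$-charts. Each of these images $Y$ satisfies $\NC_n(Y,\ep)\leq ca^{-\theta d}\leq c(2L)^{\theta d(m+1)}$. Combining the two cases, we get $h_\theta\leq\max\{h_{\tp},\theta d\log(2L)\}+E$. Passing to iterates proves the lemma.
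\end{proof}

\begin{Lemma}\label{lem_one}
For $0<\theta\leq1$, we have $h_\theta\geq h_{\rst}-3d(1-\theta)\log L$.
\end{Lemma}

\begin{proof}
Let $\delta:=L^{-3n}$, $\ep:=\delta^\theta$ and $x\in M$. By the chain rule, the second derivative of $T^n\circ\exp_x$ is bounded by $KL^{2n}$ on the $\delta$-ball of $T_xM$. For large $n$, this map therefore differs there from its affine approximation by at most $\delta\leq\ep$. The image of the ball under $\rmD T^n(x)$ is an ellipsoid with semi-axes $\delta\alpha_j(n,x)$. By volume comparison in the span of the axes with $\alpha_j(n,x)\geq1$, it contains at least
\[
 c^{-1}(\delta/\ep)^d\prod_j\max\{1,\alpha_j(n,x)\}
\]
points of mutual distance at least $3\ep$. This number is a lower bound for $s(n,\delta,\ep)$. Now maximize over $x$ and use \eqref{eq_res}.
\end{proof}

We can now state the first main result.

\begin{Theorem}\label{thm_shape}
Let $T$ be a $C^\infty$-map of a closed $d$-dimensional manifold. Then $\theta\mapsto h_\theta$ is continuous, convex and nondecreasing on $[0,1]$, with $h_0=h_{\tp}$ and $h_1=h_{\rst}$. If $h_{\tp}>0$, then
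\[
 h_\theta=h_{\tp}\quad\text{for }0\leq\theta\leq\theta_*:=\frac{h_{\tp}}{d\Lambda}.
\]
\end{Theorem}

\begin{proof}
Monotonicity and the value at $1$ are in Lemma \ref{lem_basic}(iii). Lemma \ref{lem_plateau} gives the last assertion and continuity at $0$, and Lemma \ref{lem_one} gives continuity at $1$. The rest follows from Lemma \ref{lem_convex}.
\end{proof}

Together with Theorem \ref{thm_rate}, this describes what a capacity in the gap achieves.

\begin{Corollary}
Let $T$ be of class $C^\infty$ with $h_{\tp}<h_{\rst}$. For $h_{\tp}<C<h_{\rst}$, let $\theta(C)$ be the supremum of all $\theta$ such that \textup{(O$_\theta$)} can be achieved over a channel of capacity $C$. Then $\theta(\cdot)$ is continuous, concave and strictly increasing. With $\theta_*=h_{\tp}/(d\Lambda)$, it satisfies
\[
 \theta(C)\geq\theta_*+(1-\theta_*)\frac{C-h_{\tp}}{h_{\rst}-h_{\tp}}.
\]
\end{Corollary}

\begin{proof}
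By convexity, the spectrum increases strictly once it exceeds $h_{\tp}$, and $\theta(\cdot)$ is its inverse there. On $[\theta_*,1]$, it lies below the chord from $(\theta_*,h_{\tp})$ to $(1,h_{\rst})$.
\end{proof}

\subsection{Which functions occur}

A continuous convex function is a supremum of affine functions $\alpha+\beta\theta$. We first treat the case in which only $\alpha\geq0$ is needed.

\begin{Theorem}\label{thm_exact}
Let $k\in\N$. Let $f:[0,1]\to(0,\infty)$ be continuous, convex and constant on $[0,\frac1{k+1}]$, and assume that $f(\theta)\geq\theta f(1)$ for all $\theta$. Then $f$ is the restoration spectrum of a $C^\infty$-diffeomorphism of a closed connected manifold of dimension $k+5$.
\end{Theorem}

\begin{proof}
\emph{Step 1: two flows.} Let $\phi_\tau$ be the suspension flow of Arnold's Cat Map on its mapping torus $M_0$. We choose the speed and the metric so that, for $\tau\geq0$, $\phi_\tau$ multiplies lengths along unstable leaves by $2^\tau$ and does not expand weak stable leaves. Let $\chi_\tau$ be the flow on $\T$ given by $\tan(\pi\chi_\tau(y))=2^\tau\tan(\pi y)$.

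Suppose that these flows are sampled at times $0=\tau_0\leq\ldots\leq\tau_n=\tau$ with bounded gaps, and let $\delta\leq\ep$ be small. The maximal number of $\ep$-separated sampled orbits that start in a $\delta$-ball is, up to a factor $O(n)$,
\begin{equation}\label{eq_flows}
 \max\{1,2^\tau\delta/\ep\}\ \text{ for }\phi,\qquad\max\{1,\min\{1,2^\tau\delta\}/\ep\}\ \text{ for }\chi.
\end{equation}
Indeed, every point of a $\delta$-ball in $M_0$ is joined, by a weak stable path of length $O(\delta)$, to an unstable arc of length $O(\delta)$ through the center. On this arc, the spacing of separated points is of order $2^{-\tau}\ep$. For $\chi$, the images of an arc of length $2\delta$ have length at most $\min\{1,2^{\tau+1}\delta\}$, and the count is at most $1$ plus the sum of these lengths divided by $\ep$. The lower bound is given by the last image of the arc centered at $0$.

\emph{Step 2: the parameters.} The set
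\[
 W:=\{z\in\R^2:z_1^2+\theta z_2^2\leq f(\theta)\text{ for all }\theta\in[0,1]\}
\]
is compact and convex with nonempty interior. For $0<\theta<1$, a supporting line of $f$ at $\theta$, with intercept $\alpha$ and slope $\beta$, has $\beta\geq0$. It also has $\alpha\geq0$, because $\alpha+\beta\theta=f(\theta)\geq\theta f(1)\geq\theta(\alpha+\beta)$. Hence
\begin{equation}\label{eq_support}
 \max_{z\in W}(z_1^2+\theta z_2^2)=f(\theta),\qquad0<\theta<1.
\end{equation}
Let $\omega$ be an unbounded smooth function with $\omega=0$ on $(-\infty,0]$ and $\omega'>0$ on $(0,\infty)$. Put
\[
 \Phi(z):=\int_0^1\omega\bigl(z_1^2+\theta z_2^2-f(\theta)\bigr)\,\rmd\theta.
\]
This function is smooth and proper, it vanishes exactly on $W$, and $z\cdot\nabla\Phi(z)>0$ outside $W$. Let $\zeta$ be smooth, positive on $(-\infty,1)$ and zero elsewhere. Let $R$ be the time-one map of $-\zeta(\Phi)\nabla\Phi$ on $S^2=\R^2\cup\{\infty\}$. All invariant measures of $R$ are carried by the union of $W$ and $W':=\{\Phi\geq1\}\cup\{\infty\}$. These sets consist of fixed points with derivative equal to the identity. Hence $\max\|\rmD R^n\|\leq2^{o(n)}$ by \cite[Thm.~A.3]{Mor}.

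Choose smooth functions $\alpha,\beta:S^2\to[0,\infty)$ that equal $z_1^2,z_2^2$ on $W$ and vanish on $W'$. If $S_n$ denotes Birkhoff sums under $R$, then \eqref{eq_support} gives
\begin{equation}\label{eq_birkhoff}
 \lim_{n\to\infty}\frac1n\max_zS_n(\alpha+\theta\beta)(z)=f(\theta),\qquad0<\theta<1.
\end{equation}

\emph{Step 3: the diffeomorphism.} Put $\kappa:=\beta/(k+1)$ and define $T$ on $M_0\times\T^k\times S^2$ by
\[
 T(x,y,z):=\bigl(\phi_{\alpha(z)+\kappa(z)}(x),\,\chi_{\kappa(z)}(y_1),\ldots,\chi_{\kappa(z)}(y_k),\,R(z)\bigr).
\]
The iterates of $T$ have the same form, with Birkhoff sums as flow times. Changing $z$ by $\delta$ therefore moves the first $n$ points of the orbit by at most $2^{o(n)}\delta$. By Lemma \ref{lem_basic}(i), we may compute $h_\theta$ from sets on which $z$ is constant.

Let $0<\theta<1$, $a:=S_n\alpha(z)$, $b:=S_n\kappa(z)$ and $\delta=2^{-\sigma}$. Separated sets and coverings multiply in products. So by \eqref{eq_flows}, the logarithm of the count at resolution $\delta^\theta$ is
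\[
 \bigl(a+b-(1-\theta)\sigma\bigr)^++k\bigl(\min\{b,\sigma\}-(1-\theta)\sigma\bigr)^++O(\log n).
\]
The main term is affine in $\sigma\in[0,b]$ and nonincreasing for $\sigma\geq b$. Its maximum is
\[
 \max\{a+b,\,a+(k+1)\theta b\}=S_n(\alpha+\theta'\beta)(z),\qquad\theta':=\max\Bigl\{\theta,\frac1{k+1}\Bigr\}.
\]
By \eqref{eq_birkhoff},  $h_\theta=f(\theta')=f(\theta)$. The endpoints follow from Theorem \ref{thm_shape}.
\end{proof}

In particular, a spectrum can have strictly convex parts or infinitely many corners. The computation in Step 3 also applies to the product of the doubling map with $d-1$ copies of $\chi_1$, and gives $h_\theta=\max\{1,\theta d\}$. So the value of $\theta_*$ in Theorem \ref{thm_shape} is sharp in every dimension.

Lines with $\alpha<0$ need a different mechanism. We construct a system whose expansion acts at full strength only on very small perturbations. A slow clock permutes widely spread expansion rates among $k$ directions. One more variable amplifies the size of the perturbation and cuts off the expansion long before the perturbation reaches unit size.

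\begin{Lemma}\label{lem_hinge}
For $0<\theta_0<1$, the function $(\theta-\theta_0)^+/(1-\theta_0)$ is a uniform limit on $[0,1]$ of functions $h_\theta(T)/k$, where $k\in\N$ and $T$ is a $C^\infty$-map of a closed manifold.
\end{Lemma}

\begin{proof}
\emph{Step 1: the map.} Put $b:=\theta_0/(1-\theta_0)$ and fix $\eta\in(0,\frac14)$. Choose smooth functions as follows:
\begin{itemize}
\item $\lambda:\T\to(0,\infty)$ with $\int\lambda=1$ and $\lambda(y)\leq\eta/|y|$ for $0<|y|\leq\frac12$. This is possible because $1/|y|$ is not integrable. We put $\bar\lambda:=\max\lambda$.
\item $\nu:\T\to[0,1]$, equal to $1$ on an arc of length $1-\eta$ and to $0$ on some arc of positive length.
\item $\xi:\R\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.
\end{itemize}
We will choose large integers $m_1,m_2,k$, in this order. In this proof, constants $K$ do \emph{not} depend on $k$. The symbols $O$ and $o$ refer to $n\to\infty$ and may depend on $k$. For large $k$, all $y\in\T$ and all $v>0$,
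\begin{equation}\label{eq_spread}
 \sum_{j=1}^k\lambda(y+j/k)\leq(1+\eta)k,\qquad\#\{1\leq j\leq k:\lambda(y+j/k)>v\}\leq\frac{3\eta k}{v}.
\end{equation}
Let $\Delta(\varphi)$ be the diagonal $k\times k$ matrix with entries $2^{\lambda(m_1\varphi+j/k)}$. For $|x|\leq1$, $\varphi\in\T$, $u\in\R^k$ and $w\in\R$, define $T(x,\varphi,u,w)=(x',\varphi',u',w')$ by
\begin{align*}
 x'&=x/\sqrt{1+x^2}, & u'&=\xi(|u|^2+w^2)\,\Delta(\varphi)u,\\
 \varphi'&=\varphi+\ln(1+x^2), & w'&=\xi(|u|^2+w^2)\bigl(2^{2bm_2}\nu(m_2\varphi)w+|u|^2\bigr).
\end{align*}
To extend $T$, replace $x$ on the right by a compactly supported smooth function that equals $x$ on $[-1,1]$. We obtain a $C^\infty$-map of $M:=(\R\cup\{\infty\})\times\T\times(\R^{k+1}\cup\{\infty\})$. On $T(M)$ we have $|x|<1$ and $|(u,w)|\leq K$. In this region we use the Euclidean distance of the coordinates, for which $T$ has Lipschitz constant at most $K$.

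For $\delta\leq\ep$, an $(n+1,3\ep)$-separated subset of a $\delta$-ball is mapped injectively onto an $(n,3\ep)$-separated subset of $T(M)$ of diameter $O(\delta)$. So it suffices to consider orbits $(x_i,\varphi_i,u_i,w_i)_{i\geq0}$ in $T(M)$.

\emph{Step 2: estimates along an orbit.} Put $t_i:=x_i^{-2}\in(1,\infty]$. Then $t_i=t_0+i$ and $\varphi_i=\varphi_0+\ln(1+i/t_0)$. The coordinates of $u_i$ are
\[
 u_i^j=A_i2^{g_j(i)}u_0^j,\qquad g_j(i):=\sum_{l<i}\lambda(m_1\varphi_l+j/k),
\]
where $A_i\in[0,1]$ is the product of the values of $\xi$ at the times $l<i$. If $t_0<\infty$ and $m_1\geq3/\eta$, then
\begin{equation}\label{eq_gain}
 |g_j(i)-i|\leq\eta t_i+K\log(i+2).
\end{equation}
Indeed, the sum differs from the integral of $\lambda(m_1\ln t+\mathrm{const})$ over $[t_0,t_i]$ by at most the variation of the integrand, which is at most $K\log(i+2)$. The function $\lambda-1$ has a periodic primitive bounded by $1$. Integration by parts thus shows that the integral differs from $i$ by at most $3t_i/m_1$.

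Call $i$ \emph{early} if $\ln(1+i/t_0)<3/m_2$, and \emph{late} otherwise. Put $\lambda_j:=\lambda(m_1\varphi_0+j/k)$. We claim that, if $m_2$ is large,
\begin{equation}\label{eq_earlylate}
 g_j(i)\leq2i\lambda_j\ \text{ for early }i,\qquad|u_i|\leq K2^{-(1-2\eta)bt_i}\ \text{ for late }i.
\end{equation}
The first estimate follows from the uniform continuity of $\log\lambda$.

For the second, we may assume that $t_i$ is large. Consider the times $l\leq i$ with $t_l\geq\rme^{-3/m_2}t_i$. They satisfy $i-l\leq3t_i/m_2$. During these times, $m_2\varphi_l$ goes almost three times around $\T$ in small steps. In the first round it hits a zero of $\nu$, and afterwards $w_l\geq0$. Then it passes through the whole arc on which $\nu=1$. Hence, among these times there are $p<q$ such that $w_p\geq0$, $\nu(m_2\varphi_l)=1$ for $p\leq l<q$, and
\[
 q-p\geq(1-\eta)\rme^{-3/m_2}t_i/m_2-2.
\]
Let $A\leq1$ be the product of the values of $\xi$ at the times $p\leq l<q$. Then
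\[
 K\geq w_q\geq A\,2^{2bm_2(q-p-1)}|u_p|^2\quad\text{and}\quad|u_i|^2\leq A\,2^{2\bar\lambda(i-p)}|u_p|^2.
\]
It follows that $\log|u_i|\leq\bigl(3\bar\lambda/m_2-(1-\eta)\rme^{-3/m_2}b\bigr)t_i+K$, which proves \eqref{eq_earlylate}.

\emph{Step 3: the lower bound.} Fix $\varphi_0$, and fix a finite $t_0$ so large that $m_2\varphi_l$ hits a zero of $\nu$ in every round. Let $\delta:=2^{-(1+b+2\eta)n}$, $|u_0|\leq\delta$ and $w_0=0$. By \eqref{eq_gain}, we have $|u_i|\leq2^{-(b+\eta)n+o(n)}$ for $i\leq n$. A run of consecutive times $l\leq n$ with $\nu(m_2\varphi_l)\neq0$ has length at most $n/m_2+O(1)$. Hence
\[
 0\leq w_i\leq2^{2bn+o(n)}\max_{l\leq n}|u_l|^2\leq2^{-2\eta n+o(n)},\qquad i\leq n.
\]
For large $n$, it follows that $A_n=1$. By \eqref{eq_gain}, the points $u_n$ then fill a ball of radius $\delta2^{(1-\eta)n-o(n)}$ in $\R^k$. Since $1+b=1/(1-\theta_0)$, we obtain
\begin{equation}\label{eq_lower}
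 \frac{h_\theta}k\geq1-\eta-(1-\theta)(1+b+2\eta)\geq\frac{\theta-\theta_0}{1-\theta_0}-3\eta,\qquad0<\theta\leq1.
\end{equation}

\emph{Step 4: counting orbits.} Let $\delta\leq\ep\leq1$. For an orbit, define
\[
 \mu_j:=\max_{i\leq n}A_i2^{g_j(i)},\qquad N_j:=\max\bigl\{1,\ \mu_j\min\{\delta,|u_0^j|\}/\ep\bigr\}.
\]
Both numbers lie in $[1,2^{\bar\lambda n}]$. We claim that, for a suitable $K$, an $(n,K\ep)$-separated set $F\subset T(M)$ of diameter at most $\delta$ satisfies
\begin{equation}\label{eq_count}
 \log\#F\leq Kn+o(n)+\max_F\sum_{j=1}^k\log N_j.
\end{equation}
For $i\leq n$, the quantities $x_i$, $\varphi_i$ and $g_j(i)$ are $O(n^2)$-Lipschitz functions of $(x_0,\varphi_0)$. So we can split $F$ into $2^{o(n)}$ classes, in each of which these quantities vary by at most $\ep$, and each $\mu_j$ and $N_j$ varies by a factor of at most $2$. Within a class, $u_0^j$ ranges over an interval of length at most $8N_j\ep/\mu_j$. We split the class into $O(\prod_jN_j)$ subclasses, in each of which any two initial vectors $u_0,\bar u_0$ satisfy $\mu_j|u_0^j-\bar u_0^j|\leq\ep/k$ for all $j$.

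Fix a subclass and one orbit in it, marked by a bar. For any orbit in the subclass and any $i\leq n$, the vector $u_i$ is within $\ep$ of $A_i(2^{g_j(i)}\bar u_0^j)_j$. Because $|u_i|\leq K$ and $|g_j(i)-\bar g_j(i)|\leq\ep$, it is within $K\ep$ of $A_i(2^{\bar g_j(i)}\bar u_0^j)_j$. Hence $(u_i,w_i)$ lies within $K\ep$ of a two-dimensional plane that depends only on $i$ and the subclass. Round $(u_i,w_i)$ to a nearest point of an $\ep$-grid in this plane. There are at most $K$ possible grid points at time $0$. Since $T$ is $K$-Lipschitz, the grid point at time $i$ leaves at most $K$ possibilities at time $i+1$. Two orbits with the same grid points stay $K\ep$-close. So a subclass has at most $K^{n+1}$ elements, and \eqref{eq_count} follows.

\emph{Step 5: the upper bound.} Let $\delta=2^{-\sigma}$ and $\ep=\delta^\theta$. Looking at the time at which $\mu_j$ is attained, we find
\begin{equation}\label{eq_Nj}
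 \log N_j\leq\max_{i\leq n}\bigl(\min\{g_j(i)-\sigma,\ \log|u_i|\}+\theta\sigma\bigr)^+.
\end{equation}
For $\theta=1$, this is at most $g_j(n)$. By \eqref{eq_spread} and \eqref{eq_count},
\begin{equation}\label{eq_up1}
 h_1\leq K+(1+\eta)k.
\end{equation}
Now let $\theta=\theta_1<\theta_0$ be defined by $\theta_1(1+\eta)=(1-\theta_1)(1-2\eta)b$. We bound the minimum in \eqref{eq_Nj} by a convex combination. By \eqref{eq_gain} and \eqref{eq_earlylate}, a late time $i$ then contributes at most
\[
 \bigl(\theta_1g_j(i)+(1-\theta_1)\log|u_i|\bigr)^+=O(\log n).
\]
An early time contributes at most $(\min\{2n\lambda_j,\sigma\}-(1-\theta_1)\sigma)^++K$. By \eqref{eq_spread},
\[
 \sum_{j=1}^k\bigl(\min\{2n\lambda_j,\sigma\}-(1-\theta_1)\sigma\bigr)^+=\int_{(1-\theta_1)\sigma}^\sigma\#\{j:2n\lambda_j>v\}\,\rmd v\leq6\eta kn\ln\frac1{1-\theta_0}.
\]
Therefore
\begin{equation}\label{eq_up2}
 h_{\theta_1}\leq K+6\eta k\ln\frac1{1-\theta_0}.
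\end{equation}
Choose $k$ so large that $K/k\leq\eta$, and let $\eta\to0$, so that $\theta_1\to\theta_0$. By monotonicity and convexity (Theorem \ref{thm_shape}), \eqref{eq_up1} and \eqref{eq_up2} give the required upper bound uniformly on $[0,1]$. The lower bound follows from \eqref{eq_lower} and $h_\theta\geq0$.
\end{proof}

This leads to the second main result.

\begin{Theorem}\label{thm_closure}
A function $f:[0,1]\to\R$ is a uniform limit of restoration spectra of $C^\infty$-maps of closed, possibly disconnected manifolds of arbitrary dimensions if and only if it is nonnegative, continuous, convex and nondecreasing.
\end{Theorem}

\begin{proof}
Necessity follows from Theorem \ref{thm_shape}. For the converse, let $\mathcal S$ be the uniform closure of the set of spectra.

Taking the product with the identity on a torus does not change the spectrum. So any two systems can be given the same dimension, and the spectrum of their disjoint union is the maximum of their spectra. Next, consider the map of $M\times\{1,\ldots,m\}$ that sends $(x,i)$ to $(x,i+1)$ for $i<m$ and $(x,m)$ to $(Tx,1)$. By Lemma \ref{lem_basic}(ii), its spectrum is $h_\theta(T)/m$, while that of $T^m$ is $mh_\theta(T)$. Hence, $\mathcal S$ is closed under finite maxima and under multiplication by nonnegative numbers.

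A function $f$ with the four stated properties is a uniform limit of finite maxima of functions $(\alpha+\beta\theta)^+$ with $\beta\geq0$. It remains to show that these belong to $\mathcal S$, and we may assume that they do not vanish identically on $[0,1]$. If $\alpha<0$, this follows from Lemma \ref{lem_hinge}. If $\alpha\geq0$, apply Theorem \ref{thm_exact} to $\alpha+\beta\max\{\theta,\frac1{k+1}\}$ and let $k\to\infty$.
\end{proof}

Our last example shows that no finite degree of smoothness suffices in Theorem \ref{thm_shape}. It uses small oscillations that are amplified near a fixed point, a device familiar from \cite{Mis,Yom}.

\begin{Example}
For each $r\in\N$, we construct a $C^r$-map $T$ of $\T^2$ with $h_{\tp}=1$ and $h_\theta\geq2$ for all $\theta\in(0,1]$.

Put $A:=4^{r+1}$. Let $f$ be a weakly monotone $C^\infty$ circle map of degree two with $f(x)=Ax$ on $[0,\frac2{3A}]$ and $f=0$ on $[\frac13,\frac23]$. Its entropy is $\log2=1$. Let $g$ be a $C^\infty$ circle diffeomorphism whose only fixed point is $0$, with $g(y)=y/(1+y)$ on $[0,\frac12]$. The points $y_n:=1/(n+2)$ form an orbit of $g$. Put $n_1:=0$ and $n_{j+1}:=n_j+j+1$.

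Choose smooth bump functions $\zeta_j$ with disjoint supports, equal to $1$ at $y_{n_j}$ and to $0$ at $0$ and at all other $y_n$, whose $C^r$-norms grow polynomially in $j$. Let $\omega:\T\to[0,1]$ be smooth, supported in $[\frac13,\frac23]$ and equal to $1$ on $J:=[\frac38,\frac58]$. Define
\[
 T(x,y):=\Bigl(f(x)+\sum_{j\geq1}\zeta_j(y)w_j(x),\ g(y)\Bigr),\qquad w_j(x):=\tfrac23A^{-j}\omega(x)\sin^2(4^j\pi x).
\]
The $C^r$-norm of $w_j$ is $O(4^{-j})$, so $T$ is of class $C^r$. All invariant measures are carried by $\T\times\{0\}$, where $T$ acts as $f$. By the variational principle, $h_{\tp}(T)=1$.

On $J\times\{y_{n_j}\}$, the map $T^{j+1}$ acts by $(x,y_{n_j})\mapsto(A^jw_j(x),y_{n_{j+1}})$. The arc $J$ contains at least $4^{j-2}$ arcs of length $4^{-j}$ with mutual distances at least $4^{-j}$, and $A^jw_j$ maps each of them onto $[0,\frac23]\supset J$. So we can prescribe one such arc for each $j\leq m$. With $n:=n_{m+1}=m^2/2+O(m)$, we obtain an $(n,4^{-m})$-separated set with at least $\prod_{j\leq m}4^{j-2}=2^{2n-o(n)}$ points. Finally, $2^{o(n)}$ balls of radius $\delta:=4^{-m/\theta}$ cover $\T^2$. Hence $s(n,\delta,\delta^\theta)\geq2^{2n-o(n)}$, and $h_\theta\geq2$.
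\end{Example}

\section{Concluding remarks}\label{sec_end}

For $C^\infty$-maps of closed manifolds, the two entropies compared in \cite{Kaw} are the endpoints of a continuous convex curve, which gives the data rate needed for each power law of the estimation error. Up to uniform approximation, and with the dimension unrestricted, every nonnegative nondecreasing curve of this kind occurs.

Several questions remain open. We do not know exactly which convex functions are spectra when the condition $f(\theta)\geq\theta f(1)$ fails, or which ones occur in a fixed dimension. The maps in Lemma \ref{lem_hinge} are not invertible, and we have not proved Theorem \ref{thm_closure} within the class of diffeomorphisms. Finally, our counterexample in finite smoothness violates convexity at $\theta=0$. It does not decide whether the spectrum of a $C^r$-map is always convex on $(0,1]$.

\end{document}
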